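# Estimation of misclassification probability for arbitrary classifiers: a sharp $N^{3/2}$ dimension threshold in non-degenerate normal scale mixtures with known scatter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The misclassification probability of the Euclidean distance-based classifier can be estimated when the dimension $p$ exceeds the sample size $N$. We ask how large $p$ may be if this is to be possible for every classifier, with no observation held out. The target is the misclassification probability given the training data. The population is a non-degenerate normal scale mixture with unknown mean, known scatter matrix and known mixing law, subject to moment conditions. The multivariate $t$-distribution with more than four degrees of freedom is an example. We prove that uniformly consistent estimation is possible for every classifier if and only if $p=o(N^{3/2})$. For $N\log N\le p\le N^{3/2}$, the minimax probability that the estimation error exceeds a fixed tolerance has exact order $\eta\{1+\log(1/\eta)\}$, where $\eta=p/N^{3/2}$. These results hold at each sufficiently large sample size, and the lower bound is attained by a linear classifier. For normal populations with known covariance matrix, the same results hold when the sample size is Poisson. When it is fixed, we show only that $p=o(N^{3/2})$ is necessary and $p=o(N^{4/3})$ is sufficient.

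*Key words and phrases:* multi-class classification, high-dimensional data, probability of misclassification, minimax risk, multivariate $t$-distribution, sample amplification.

## 1 Introduction

A $p$-dimensional observation is to be assigned to one of the populations $\Pi_1,\dots,\Pi_{q+1}$. Fix a class $g$, and suppose that its training observations are

$$x_j=\mu+\tau_j^{-1/2}\Gamma z_j\qquad(j=1,2,\dots).$$

Here $\mu\in\mathbb R^p$ is unknown, $\Gamma$ is known and nonsingular, and $z_j\sim\mathcal N_p(0,I_p)$. The $\tau_j$ are positive, with a known law that depends on neither $p$ nor $N$. All the $z_j$ and $\tau_j$ are independent. We distinguish three cases.

- **(M1)** The sample size is $N$, and $\mathrm E\tau=1$, $\operatorname{Var}\tau>0$, $\mathrm E\tau^4<\infty$, $\mathrm E\tau^{-2}<\infty$.
- **(M2)** $\tau=1$, and the sample size is an independent Poisson variable with parameter $N$, conditioned to be positive.
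- **(M3)** $\tau=1$, and the sample size is $N$.

Case (M1) contains the $t$-distributions with more than four degrees of freedom and the contaminated normal distributions. The condition $\mathrm E\tau=1$ is a normalization. After multiplying the observations by $\Gamma^{-1}$, we may and do take $\Gamma=I_p$. The law of $x_j$ is denoted by $P_\mu$.

Let $X$ be the sample from $\Pi_g$. Let $V$, independent of $X$, collect the other training samples and any random numbers used by the classifier. Nothing is assumed about the number or the distributions of the other populations. A *rule* is any jointly measurable specification of the region $\mathcal R_g(X,V)\subset\mathbb R^p$ assigned to $\Pi_g$. Its misclassification probability is

$$e_g=1-P_\mu\{\mathcal R_g(X,V)\}.$$

An estimator $\widehat e_g$ may use $(X,V)$, the rule and further randomization. For $0<\varepsilon<1/2$, put

$$\mathcal M_\varepsilon(N,p)=\sup_{\text{rule}}\ \inf_{\widehat e_g}\ \sup\ \Pr(|\widehat e_g-e_g|>\varepsilon),$$

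where the last supremum is over $\mu$ and the law of $V$.

We study $e_g$ because $\mathrm E e_g$ cannot be estimated for all rules, even when $p=1$. Under (M3), let $\mathcal R_g=\mathbb R$ if $\bar x>0$ and $\mathcal R_g=\emptyset$ otherwise. Then $\mathrm Ee_g=\Phi(-\sqrt N\mu)$, and the values $\mu=0$ and $\mu=N^{-1/2}$ cannot be distinguished consistently.

Most results on error estimation concern a particular rule. Aoshima and Yata (2014) established the asymptotic normality of the Euclidean distance discriminant function. Hyodo, Yamada and Furukawa (2015) proved joint normality in the multi-class problem and obtained a consistent estimator of $\mathrm Ee_g$. They allow unknown covariance matrices and more parameters than observations, and they examine normal and $t$ populations numerically. Cross-validation (Lachenbruch and Mickey (1968)) is defined for every rule, but guarantees such as those of Devroye and Wagner (1979) rest on the stability of the rule. For its limitations, see Nachum, Urbanke and Weinberger (2026). Luo and Barber (2024) prove impossibility results for black-box inference on the expected error. Uniform convergence (Vapnik and Chervonenkis (1971)) covers all linear rules, but it requires $p=o(N)$. So does the estimation of $P_\mu$ in total variation.

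Our objective is to determine how far the number of parameters can exceed the sample size when the rule is unrestricted. Define

$$\rho(\eta)=\eta\{1+\log(1/\eta)\}\quad(0<\eta\le1),\qquad \rho(\eta)=1\quad(\eta>1).$$

Under (M1) or (M2), we prove that for fixed $\varepsilon$, large $N$ and $p\ge N\log N$,

$$\mathcal M_\varepsilon(N,p)\asymp\rho\big(p/N^{3/2}\big).\tag{1.1}$$

The lower bound in (1.1) also holds under (M3). Under (M1) the sample size is fixed, and there is no averaging over $N$.

The closest earlier work concerns *sample amplification*, the simulation of a larger sample from a smaller one. It was introduced by Axelrod et al. (2020) and developed by Axelrod et al. (2024). Feldman, Kale, Majid and Talwar (2026) use it to estimate probabilities of data-dependent events. Our Lemma 3.1 is a version of that principle, with multiplicative updates in the manner of Hardt and Rothblum (2010). We have not seen the full text of Feldman et al. (2026). We claim no priority for Lemma 3.1, or for the upper bounds under (M2) and (M3) that follow directly from it.

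Our contributions are the lower bound and an amplifier for (M1) that matches it. A normal sample can be enlarged by only $O(N/\sqrt p)$ observations (Axelrod et al. (2024)). We show that under (M1), for $N\le p\le N^2$, the enlargement can be of order $\sqrt N$. The lower bound uses random codes whose rate is at the capacity of a Gaussian channel. Elder (2016) used error-correcting codes to create posterior uncertainty in adaptive data analysis, and the $\sqrt d$ fluctuation of the information density at block length $d$ is standard (see Polyanskiy, Poor and Verdú (2010)).

Section 2 constructs the amplifiers. Section 3 defines the estimator and bounds its risk. Section 4 proves the lower bound and (1.1). Section 5 lists what remains open, and the Appendix contains two lemmas. Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of "large $N$", depend only on $\varepsilon$ and the law of $\tau$. We write TV for total variation distance and KL for Kullback–Leibler divergence.

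## 2 Amplification of the training sample

An *$(m,\delta)$-amplifier* is a Markov kernel $X\mapsto(X',y_1,\dots,y_m)$ that does not depend on $\mu$ and has the following property. For every $\mu$, its output is within $\delta$ in total variation of the law under which $X'$ is distributed as $X$ and the $y_i$ are further independent observations from $P_\mu$.

Under (M1), the total precision $\sum\tau_j$ fluctuates by order $\sqrt N$, and this can conceal the addition of a few observations. The difficulty is that the $\tau_j$ are unobserved. Put

$$T=\sum_{j=1}^N\tau_j,\qquad \tilde x=\frac1T\sum_{j=1}^N\tau_jx_j,\qquad r_j=x_j-\bar x,\qquad\widehat\tau_j=\frac{p-2}{\|r_j\|^2},$$

and

$$T^\circ=\sum_{j=1}^N\widehat\tau_j,\qquad \widehat T=T^\circ+\kappa,\qquad\widehat x=\frac1{T^\circ}\sum_{j=1}^N\widehat\tau_jx_j,\qquad b=\widehat x-\tilde x,$$

where $\kappa=\mathrm E\tau^{-1}\,\mathrm E\tau^2-2$. The vector $b$ is a function of the $\tau_j$ and the $r_j$. Given the $\tau_j$, the vector $\tilde x$ is uncorrelated with every difference $x_i-x_j$. Hence

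$$\widehat x\mid(\tau_j,r_j)_{j\le N}\ \sim\ \mathcal N_p(\mu+b,\ I_p/T).\tag{2.1}$$

We use two elementary bounds. By Pinsker's inequality when $|t/s-1|\le1/2$, and trivially otherwise,

$$\mathrm{TV}\{\mathcal N_p(0,I_p/s),\mathcal N_p(0,I_p/t)\}\le2\sqrt p\,|t/s-1|.\tag{2.2}$$

Next, let $\beta,\beta'$ be independent and uniform on the sphere of radius $r$, and let $\xi\sim\mathcal N_p(0,I_p)$ be independent of them. The $\chi^2$-divergence of $\xi+\beta$ from $\xi$ is $\mathrm E\exp\langle\beta,\beta'\rangle-1\le\exp\{r^4/(2p)\}-1$. Therefore

$$\mathrm{TV}(\xi+\beta,\xi)\le r^2/\sqrt p.\tag{2.3}$$

**Theorem 2.1** *Let $N$ be large, $1\le m\le\sqrt N$ and $N^{3/4}\le p\le N^2$. There is an $(m,\delta)$-amplifier with*

$$\delta=C\Big(\frac m{\sqrt N}+\frac{N+p}{p^{3/2}}\Big)\ \text{ under (M1)},\qquad\delta=\frac{Cm}{\sqrt N}\ \text{ under (M2)},\qquad\delta=\frac{Cm\sqrt p}N\ \text{ under (M3)}.$$

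**Proof.** We first treat (M1), in three steps.

*Step 1.* The joint law of $(T,\widehat T)$ does not depend on $\mu$. Draw $\widetilde T$ from the conditional law of $T$ given $\widehat T$. Then $\widetilde T$ has the law of $T$, and Lemma A.1 gives

$$\mathrm E|\widetilde T-T|\le2\mathrm E|\widehat T-T|\le C\sqrt{N/p}.$$

Condition on the $\tau_j$, the Gram matrix of the $r_j$, and $\widetilde T$. By rotation invariance, $b$ is uniform on a sphere. By (2.1), $\widehat x-\mu$ is the sum of $b$ and an independent $\mathcal N_p(0,I_p/T)$ vector. By (2.2) and (2.3), its conditional distance from $\mathcal N_p(0,I_p/\widetilde T)$ is at most

$$T\|b\|^2/\sqrt p+2\sqrt p\,|\widetilde T-T|/T.$$

Take expectations on the event $\mathcal G$ of Lemma A.1, and use the bound $1$ on its complement. It follows that the law of $(\widetilde T,\widehat x)$ is within

$$\delta_1=C\{N^{-1/2}+(N+p)p^{-3/2}\}$$

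of the law of $(T,\mu+\xi/\sqrt T)$, where $\xi$ is standard normal and independent of $T$.

*Step 2.* Let $F_n$ be the distribution function of $T_n=\tau_1+\dots+\tau_n$. Since $\operatorname{Var}\tau>0$, the Berry–Esseen theorem gives

$$\sup_t|F_N(t)-F_{N+m}(t)|\le\delta_2:=Cm/\sqrt N.$$

We may assume $\delta_2<1$. The randomized probability integral transform gives a uniform variable $U$ with $\widetilde T=F_N^{-1}(U)$. With a new standard normal vector $\xi'$, put

$$T'=F_{N+m}^{-1}\{(U-\delta_2)\bmod 1\},\qquad x'=\widehat x+\big(1/T'-1/\widetilde T\big)_+^{1/2}\,\xi'.$$

Then $T'$ has distribution function $F_{N+m}$. If $U>\delta_2$, then $F_{N+m}(\widetilde T)\ge U-\delta_2$, so $T'\le\widetilde T$. Consequently, the law of $(T',x')$ is within $\delta_1+\delta_2$ of that of $(T_{N+m},\mu+\xi/\sqrt{T_{N+m}})$.

*Step 3.* Draw $\tau'_1,\dots,\tau'_{N+m}$ from the conditional law of $\tau_1,\dots,\tau_{N+m}$ given that their sum is $T'$. Draw independent vectors $w_j\sim\mathcal N_p(0,I_p/\tau_j')$, and output

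$$x'+w_j-\frac1{T'}\sum_i\tau_i'w_i\qquad(j=1,\dots,N+m).$$

Given the precisions, the weighted mean of a sample is independent of its differences. Thus, if $(T',x')$ had exactly the law of $(T_{N+m},\mu+\xi/\sqrt{T_{N+m}})$, the output would be an i.i.d. sample from $P_\mu$. This proves the assertion under (M1).

Under (M3), apply Step 3 with $\tau_j'=1$ and $x'=\bar x$, and use (2.2). This is the amplifier of Axelrod et al. (2024).

Under (M2), let $n$ be the sample size. If $n>m$, remove the last $m$ observations and call them $y_1,\dots,y_m$. Otherwise give an arbitrary output. The error is at most $\mathrm{TV}(n,n+m)$. By unimodality, this is at most $m\max_k\Pr(n=k)\le Cm/\sqrt N$. □

## 3 Estimation of probability of misclassification

Suppose that an $(m,\delta)$-amplifier is available, with $0<\delta\le1/2$. We define randomized estimates $Q_\ell(X)$ of $P_\mu$ recursively, suppressing their dependence on $V$. Start with $Q_0(X)=P_{\bar x}$. The estimate $Q_{\ell+1}(X)$ is computed as follows.

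1. Amplify $X$ to $(X',y_1,\dots,y_m)$. Put $Q'=Q_\ell(X')$, using fresh randomization, and put $A=\mathcal R_g(X',V)$.
2. Let $\widehat\Delta=m^{-1}\sum_i1_A(y_i)-Q'(A)$. Put $\gamma=\varepsilon\operatorname{sign}(\widehat\Delta)$ if $|\widehat\Delta|>3\varepsilon/4$, and $\gamma=0$ otherwise.
3. Define the probability measure $Q^*$ by $dQ^*\propto\exp(\gamma1_A)\,dQ'$, and set $Q_{\ell+1}(X)=(1-\delta)Q^*+\delta Q_0(X)$.

Choose $\ell$ uniformly from $\{0,\dots,L-1\}$, where $L=\lceil1/\delta\rceil$. The estimator is

$$\widehat e_g=1-Q_\ell(X)\{\mathcal R_g(X,V)\}.\tag{3.1}$$

It uses the rule only by running it on at most $L$ samples.

Put $W=\|\bar x-\mu\|^2/2$. Adjoining $\tau$ to an observation cannot decrease a divergence, and $\mathrm E\tau=1$. Hence $\mathrm{KL}(P_\mu\|P_{\bar x})\le W$.

**Lemma 3.1** *Suppose that, for every $\mu$, we have $\mathrm EW\le K$ and $\mathrm E[W1_B]\le\delta K$ for every event $B$ of probability at most $\delta$, on any extension of the probability space. Then, for every rule,*

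$$\Pr(|\widehat e_g-e_g|>\varepsilon)\le\frac8{3\varepsilon^2}\Big[\delta\{2K+2+\log(1/\delta)\}+2\exp(-m\varepsilon^2/8)\Big].$$

**Proof.** Condition on $V$. Let $D_\ell=\mathrm E\,\mathrm{KL}(P_\mu\|Q_\ell(X))$, and let $\pi_\ell$ be the probability that (3.1), with this value of $\ell$, has error greater than $\varepsilon$.

First suppose that the amplifier is exact. Put $\Delta=P_\mu(A)-Q'(A)$, so that $\Pr(|\Delta|>\varepsilon)=\pi_\ell$. Hoeffding's lemma gives

$$\mathrm{KL}(P_\mu\|Q^*)\le\mathrm{KL}(P_\mu\|Q')-\gamma\Delta+\gamma^2/8.$$

By Hoeffding's inequality, the event $|\widehat\Delta-\Delta|\le\varepsilon/4$ fails with probability at most $2\exp(-m\varepsilon^2/8)$. On this event, $|\Delta|>\varepsilon$ implies $\gamma\ne0$, and $\gamma\ne0$ implies $\gamma\Delta\ge\varepsilon^2/2$. Therefore, in all cases,

$$-\gamma\Delta+\frac{\gamma^2}8\le-\frac{3\varepsilon^2}8\,1\{|\Delta|>\varepsilon\}+1\{|\widehat\Delta-\Delta|>\varepsilon/4\}.$$

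For an exact amplifier we obtain

$$\mathrm E\,\mathrm{KL}(P_\mu\|Q^*)\le D_\ell-\frac{3\varepsilon^2}8\pi_\ell+2\exp(-m\varepsilon^2/8).\tag{3.2}$$

Now couple the actual output of the amplifier with an exact output, so that they differ only on an event $B$ of probability at most $\delta$. Use the same subsequent randomization for both. The mixture in the third step of the recursion gives

$$\mathrm{KL}(P_\mu\|Q_{\ell+1}(X))\le\min\{\mathrm{KL}(P_\mu\|Q^*)+2\delta,\ W+\log(1/\delta)\}.$$

Use the first bound outside $B$ and the second on $B$. Divergences are nonnegative, so (3.2) yields

$$\frac{3\varepsilon^2}8\pi_\ell\le D_\ell-D_{\ell+1}+\delta\{K+2+\log(1/\delta)\}+2\exp(-m\varepsilon^2/8).$$

All the $D_\ell$ are finite. Average over $0\le\ell<L$, and use $D_0\le K$, $D_L\ge0$ and $1/L\le\delta$. □

**Theorem 3.1** *Let $\eta=p/N^{3/2}$ under (M1) or (M2), and $\eta=p^{3/2}/N^2$ under (M3). Fix $0<\varepsilon<1/2$.*

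*(i) If $N$ is large and $p\ge N\log N$, then $\mathcal M_\varepsilon(N,p)\le C\rho(\eta)$.*

*(ii) If $N\to\infty$ and $\eta\to0$, then $\mathcal M_\varepsilon(N,p)\to0$.*

**Proof.** Under (M1) and (M3), $2W$ is the product of $N^{-2}\sum_j\tau_j^{-1}$ and an independent $\chi^2_p$ variable. Under (M2), the first factor is $1/n$. In each case this factor has mean $O(N^{-1})$ and variance $O(N^{-3})$. Hence

$$\mathrm EW\le Cp/N,\qquad\operatorname{Var}W\le C(p/N)^2(N^{-1}+p^{-1}).$$

If $\Pr(B)\le\delta$, then $\mathrm E[W1_B]\le\delta\,\mathrm EW+(\delta\operatorname{Var}W)^{1/2}$. Thus Lemma 3.1 applies with $K=Cp/N$ whenever $p\ge N^{3/4}$ and $N^{-1/2}\le\delta\le1/2$. We increase the $\delta$ of Theorem 2.1 to $N^{-1/2}$ if necessary.

For (i), we may assume $\eta\le1$. Take $m=\lceil8\varepsilon^{-2}\{1+\log(1/\eta)\}\rceil$, which is $O(\log N)$. Since $p\ge N$, Theorem 2.1 gives $\delta\le Cm\eta N/p$, and $\delta\le1/2$ for large $N$. Also $\log(1/\delta)\le\log N\le p/N$. Lemma 3.1 bounds the risk by $C(m\eta+\eta)\le C\rho(\eta)$.

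For (ii), first suppose $p<N^{3/4}$ and use $1-P_{\bar x}(\mathcal R_g)$. By Pinsker's inequality, its mean squared error is at most $\mathrm EW/2\to0$. If $p\ge N^{3/4}$, fix $m$. Theorem 2.1 gives $\delta\to0$ and $\delta p/N\to0$. By Lemma 3.1, the upper limit of the risk is at most $C\exp(-m\varepsilon^2/8)$. Now let $m\to\infty$. □

## 4 Lower bound and the dimension threshold

The next theorem concerns rules that are based on the Euclidean distance but do not use the sample means as centres. We divide the coordinates into about $p/N$ blocks. In each block, with probability of order $N^{-1/2}$, the data leave substantial doubt about one particular value of the mean. The rule searches for such a block and places its boundary there.

**Theorem 4.1** *Assume (M1), (M2) or (M3), and fix $0<\varepsilon<1/2$. For large $N$ and $p\ge N\log N$, there is a deterministic rule of the form*

$$\mathcal R_g=\{x:\|x-m_1(X)\|\le\|x-m_0(X)\|\}$$

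*such that every estimator satisfies*

$$\sup_\mu\Pr(|\widehat e_g-e_g|>\varepsilon)\ge c\,\rho(p/N^{3/2}).$$

**Proof.** We prove the bound even for estimators that are told the $\tau_j$. It then suffices to consider $p\le N^{3/2}$. For larger $p$, use only the first $\lfloor N^{3/2}\rfloor$ coordinates and set the other coordinates of $\mu$ to zero. Given the $\tau_j$, the unused coordinates are independent noise. We keep the law of $V$ fixed, so that $V$ is only a source of randomization. Put $\eta=p/N^{3/2}$.

*Step 1: a conditionally normal form.* Let $\mathcal H$ be generated by the sample size, the $\tau_j$ and the residuals $r_j$. The law of these variables does not depend on $\mu$. Under (M1), put $t=\widehat T$. Under (M2) and (M3), let $t=T$ be the sample size, $\widehat x=\bar x$ and $b=0$.

In each case, $t$ is an $\mathcal H$-measurable statistic, the sample is determined by $\mathcal H$ and $\widehat x$, and

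$$\widehat x\mid\mathcal H\sim\mathcal N_p(\mu+b,I_p/T).$$

By Lemma A.1 and Markov's inequality, there are a constant $K_0$ and an event $\mathcal G_1\in\mathcal H$ of probability at least $1/2$ on which

$$|t-N|\le K_0\sqrt N,\qquad|T/t-1|\le K_0/\sqrt{Np},\qquad t\|b\|^2\le K_0.\tag{4.1}$$

*Step 2: the prior and the rule.* Let $F(s)=\mathrm E\Phi(s\sqrt\tau)$, the distribution function of a unit linear functional of $x_j-\mu$. Choose a constant $A_0\ge1$ with $F(\sqrt{A_0/128})>1/2+\varepsilon$. Put

$$d=\lceil A_0N\rceil,\qquad k=\lfloor p/d\rfloor,\qquad M=\lceil2^{d/2}\rceil.$$

Draw independent vectors $c_{ij}\sim\mathcal N_d(0,I_d/N)$ for $i\le k$ and $j\le M$. Independently, draw a Haar orthogonal $p\times p$ matrix $O$. Call this collection $\mathcal C$. Given $\mathcal C$, the prior is the law of

$$\mu=O\,(c_{1J_1},\dots,c_{kJ_k},0),$$

where the $J_i$ are independent and uniform on $\{1,\dots,M\}$.

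The rule depends on $\mathcal C$. Suppose $|t-N|\le K_0\sqrt N$, and let $z^{(i)}$ be the $i$-th block of length $d$ of $\sqrt t\,O^{\mathsf T}\widehat x$. Define

$$\theta_{ij}=\sqrt t\,c_{ij},\qquad a=\frac t{t+N},\qquad v_{ij}=\theta_{ij}-az^{(i)}.$$

Let $w_{ij}$ be proportional to $\exp(-\|z^{(i)}-\theta_{ij}\|^2/2)$, with $\sum_jw_{ij}=1$. Put

$$S_{ij}=\{l:\langle v_{il},v_{ij}\rangle\le\|v_{ij}\|^2/4\},\qquad s_{ij}=1\{\|v_{ij}\|^2\ge d/4\}\ w_{ij}\sum_{l\in S_{ij}}w_{il}.$$

Choose the first pair $(i,j)$ that maximizes $s_{ij}$. Let $O^{\mathsf T}m_1$ and $O^{\mathsf T}m_0$ vanish outside block $i$, and let their $i$-th blocks be $\theta_{ij}/\sqrt t$ and $az^{(i)}/\sqrt t$, respectively. If the maximum is zero, or if $t$ is outside the stated range, use any fixed half-space.

Write $e(\mu)$ for the misclassification probability of the resulting region. If the maximum is positive and $J_i=l$, then

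$$e(\mu)=F\left(\frac{\|v_{ij}\|^2/2-\langle v_{il},v_{ij}\rangle}{\sqrt t\,\|v_{ij}\|}\right).$$

Since $t\le2N$, we have $\|v_{ij}\|/(4\sqrt t)\ge\sqrt{A_0/128}$. By the symmetry of $F$,

$$e(\mu)<\tfrac12-\varepsilon\ \text{ if }J_i=j,\qquad e(\mu)>\tfrac12+\varepsilon\ \text{ if }J_i\in S_{ij}.\tag{4.2}$$

*Step 3: an auxiliary experiment.* Fix a realization of $\mathcal H$ in $\mathcal G_1$. Let $\Pr_0$ and $\mathrm E_0$ refer to the experiment in which

$$\widehat x=\mu+\xi/\sqrt t,\qquad\xi\sim\mathcal N_p(0,I_p),$$

with $\mathcal C$ and the $J_i$ drawn as above. In this experiment the blocks are independent, and $w_{ij}$ is the posterior probability of $J_i=j$ given $(\mathcal C,\widehat x)$.

Let $\mu'$ be a second, conditionally independent draw from the posterior, and put $\xi'=\sqrt t(\widehat x-\mu')$. Evaluate $e(\mu)$ and $e(\mu')$ at the same region, and let

$$\mathcal E=\{|e(\mu)-e(\mu')|>2\varepsilon\}.$$

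By (4.2), $\Pr_0(\mathcal E)\ge\mathrm E_0\max_{i,j}s_{ij}$.

Put $\eta'=k/\sqrt d$. Then $c\eta\le\eta'\le1$. Also $k\to\infty$, because $p\ge N\log N$. Hence Lemma A.2, with $\lambda=t/N$, applies to each block for all $u\in[\eta',1]$. Independence of the blocks gives

$$\Pr\nolimits_0\Big(\max_{i,j}s_{ij}\ge cu\Big)\ge1-\exp(-c\eta'/u)\qquad(\eta'\le u\le1).$$

For $u<\eta'$, use the bound at $u=\eta'$. Integration over $0<u<1$ yields

$$\Pr\nolimits_0(\mathcal E)\ge c\Big(\eta'+\int_{\eta'}^1\frac{\eta'}u\,du\Big)=c\rho(\eta')\ge c\rho(\eta).\tag{4.3}$$

*Step 4: return to the actual experiment.* Put $h=T/t$ and $\beta=\sqrt t\,b$. Given $\mathcal H$, the actual law of $\xi=\sqrt t(\widehat x-\mu)$ is $\mathcal N_p(\beta,I_p/h)$. Its density $\Lambda$ relative to $\mathcal N_p(0,I_p)$ satisfies

$$\log\Lambda(\xi)=\frac p2\{\log h-(h-1)\}-\frac{h-1}2(\|\xi\|^2-p)+h\langle\xi,\beta\rangle-\frac h2\|\beta\|^2.\tag{4.4}$$

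Under $\Pr_0$, the vectors $\mu$ and $\mu'$ are exchangeable given $(\mathcal C,\widehat x)$. On $\mathcal E$, no number is within $\varepsilon$ of both $e(\mu)$ and $e(\mu')$. Therefore every estimator, even one that depends on $\mathcal C$ and $\mathcal H$, satisfies

$$\begin{aligned}\Pr(|\widehat e_g-e_g|>\varepsilon\mid\mathcal C,\mathcal H)&=\mathrm E_0\big[\Lambda(\xi)1\{|\widehat e_g-e(\mu)|>\varepsilon\}\mid\mathcal C\big]\\&\ge\tfrac12\,\mathrm E_0\big[\min\{\Lambda(\xi),\Lambda(\xi')\}1_{\mathcal E}\mid\mathcal C\big].\end{aligned}\tag{4.5}$$

Let $\mathcal E_1$ be the part of $\mathcal E$ on which both $\|\xi\|^2$ and $\|\xi'\|^2$ are within $\sqrt{Np}$ of $p$. Each of $\xi,\xi'$ is standard normal under $\Pr_0$. Since $\rho(\eta)\ge N^{-1/2}$, Chebyshev's inequality and (4.3) give

$$\Pr\nolimits_0(\mathcal E_1)\ge c\rho(\eta)-4/N\ge c\rho(\eta).$$

The event $\mathcal E_1$ is determined by the $c_{ij}$, the two vectors of indices, $O^{\mathsf T}\xi$ and $O^{\mathsf T}\xi'$. Under $\Pr_0$, these variables are jointly independent of $O$. Condition on them. On $\mathcal E_1$, the second moments of $\langle\xi,\beta\rangle$ and $\langle\xi',\beta\rangle$ are at most $2\|\beta\|^2\le2K_0$. With conditional probability at least $1/2$, both inner products are therefore at most $\sqrt{8K_0}$ in absolute value. In that case (4.1) and (4.4) show that $\min\{\Lambda(\xi),\Lambda(\xi')\}\ge c$.

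Thus the right-hand side of (4.5), averaged over $\mathcal C$, is at least $c\rho(\eta)$ on $\mathcal G_1$. It does not involve the estimator. Average also over $\mathcal H$, and fix a realization of $\mathcal C$ for which the resulting bound is at least its mean. This gives a deterministic rule and a prior under which every estimator has risk at least $c\rho(\eta)$. □

Theorems 3.1 and 4.1 together determine the minimax risk.

**Corollary 4.1** *Assume (M1) or (M2), and fix $0<\varepsilon<1/2$. For large $N$ and all $p\ge N\log N$,*

$$c\,\rho(p/N^{3/2})\le\mathcal M_\varepsilon(N,p)\le C\,\rho(p/N^{3/2}).$$

**Corollary 4.2** *Assume (M1) or (M2), and let $p=p_N$. The following are equivalent as $N\to\infty$.*

*(a) $p=o(N^{3/2})$.*

*(b) For every sequence of rules, there are estimators with $\mathrm E(\widehat e_g-e_g)^2\to0$, uniformly in $\mu$ and in the other populations.*

*(c) Statement (b) holds for every sequence of rules for which $\mathcal R_g$ is a half-space.*

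*Under (M3), statement (c) implies (a), and $p=o(N^{4/3})$ implies (b).*

**Proof.** Under the respective growth condition, Theorem 3.1(ii) allows us to choose $\varepsilon_N\to0$ so slowly that $\mathcal M_{\varepsilon_N}(N,p)\to0$. Estimators may be restricted to $[0,1]$, so (b) follows. Clearly (b) implies (c). If (a) fails, apply Theorem 4.1 with $\varepsilon=1/4$ along a subsequence on which $p/N^{3/2}$ is bounded away from zero. This contradicts (c). □

## 5 Concluding Remarks

For populations satisfying (M1), we have found the range of dimensions in which the misclassification probability of every classifier can be estimated from its own training sample. The range is $p=o(N^{3/2})$, well beyond the range in which the population can be estimated. Restricting the classifier to be linear does not enlarge it. Consistency for larger $p$ must therefore use further properties of the rule, or restrictions on the mean.

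Three limitations remain.

1. The upper bounds require the scatter matrix and the mixing law of $\Pi_g$ to be known. They do not contain the results of Hyodo et al. (2015), who allow unknown covariance matrices for their rule.
2. The rule in Theorem 4.1 is constructed for the proof and searches exponentially many centres. The theorem does not say that a commonly used classifier is this difficult to assess.
3. We have not determined the threshold for exactly normal populations with a fixed sample size. It lies between $N^{4/3}$ and $N^{3/2}$. We conjecture that it is $N^{3/2}$, as it is for every contaminated normal population covered by (M1).

## Appendix

The standard inequalities used in this paper can be found in Boucheron, Lugosi and Massart (2013).

**Lemma A.1** *Assume (M1). Let $N$ be large and $N^{3/4}\le p\le N^2$.*

*(i) $\mathrm E|\widehat T-T|\le C\sqrt{N/p}$.*

*(ii) There is an event $\mathcal G$, determined by the $\tau_j$ and the Gram matrix of the $r_j$, on which $N/2\le T\le2N$, and such that*

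$$\Pr(\mathcal G^c)\le CN^{-1/2},\qquad\mathrm E[T\|b\|^21_{\mathcal G}]\le C(N+p)/p.$$

**Proof.** Put $S=\sum_j\tau_j^{-1}$ and $u_j=\tau_jS/N^2-2/N$. Given $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$, we have $r_j\sim\mathcal N_p(0,\sigma_j^2I_p)$, where

$$\sigma_j^2=(1+u_j)/\tau_j,\qquad1+u_j\ge1/3.$$

Hence $\widehat\tau_j=\tau_j\omega_j/(1+u_j)$, where $\omega_j$ is conditionally distributed as $(p-2)/\chi_p^2$. It has mean $1$ and variance $2/(p-4)$. Separating the $j$-th term of $S$ shows that $\mathrm E[\tau_j^3S^2]\le CN^2$. Therefore

$$\mathrm E\sum_j\tau_ju_j^2\le C/N.\tag{A.1}$$

*(i)* We have

$$\Big|\mathrm E[T^\circ\mid\boldsymbol\tau]-T+\sum_j\tau_ju_j\Big|\le3\sum_j\tau_ju_j^2,\qquad\sum_j\tau_ju_j=\frac SN\cdot\frac{\sum_j\tau_j^2}N-\frac{2T}N.$$

By the moment conditions and the Cauchy–Schwarz inequality, the last expression differs from $\kappa$ by $O(N^{-1/2})$ in $L^1$. Together with (A.1), this gives

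$$\mathrm E\big|\mathrm E[\widehat T\mid\boldsymbol\tau]-T\big|\le CN^{-1/2}\le C\sqrt{N/p}.\tag{A.2}$$

Let $Z$ be the $N\times p$ matrix with rows $z_j$. The matrix with rows $R_j=r_j/\sigma_j$ is $BZ$, where

$$B=\operatorname{diag}(\sigma_j^{-1})\,(I_N-N^{-1}\mathbf 1\mathbf 1^{\mathsf T})\operatorname{diag}(\tau_j^{-1/2}),\qquad\|B\|_{\rm op}\le\sqrt3\,(1+\sqrt{TS}/N).$$

Now $T^\circ=\sum_j\sigma_j^{-2}(p-2)\|R_j\|^{-2}$. For $p>6$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}(T^\circ\mid\boldsymbol\tau)\le\|B\|_{\rm op}^2\sum_j4\sigma_j^{-4}(p-2)^2\,\mathrm E(\chi_p^2)^{-3}\le\frac Cp\Big(1+\frac{TS}{N^2}\Big)\sum_j\tau_j^2.$$

Since $\mathrm E[TS]\le CN^2$, the Cauchy–Schwarz inequality shows that the expected conditional standard deviation is at most $C\sqrt{N/p}$. With (A.2), this proves (i).

*(ii)* Let $Y$ have rows $\sqrt{\tau_j}(x_j-\tilde x)$. Then $Y=(I_N-ww^{\mathsf T})Z$, where $w$ is the unit vector with entries $\sqrt{\tau_j/T}$. In particular, $\|Y\|_{\rm op}\le\|Z\|_{\rm op}$. Put

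$$\mathcal G=\{N/2\le T\le2N,\ \ T^\circ\ge N/4,\ \ \|Y\|_{\rm op}\le2(\sqrt N+\sqrt p)\}.$$

This event is determined by the stated variables. The bound on $\Pr(\mathcal G^c)$ follows from Chebyshev's inequality for $T$, part (i), and the standard inequality

$$\Pr(\|Z\|_{\rm op}>\sqrt N+\sqrt p+s)\le\exp(-s^2/2).$$

Since $\sum_j\tau_j(x_j-\tilde x)=0$, we have $T^\circ b=\sum_j(\widehat\tau_j-\tau_j)(x_j-\tilde x)$. Thus, on $\mathcal G$,

$$T\|b\|^2\le\frac{C(N+p)}N\sum_j\frac{(\widehat\tau_j-\tau_j)^2}{\tau_j}.$$

The conditional expectation of the $j$-th summand is at most $9\tau_j\{2/(p-4)+u_j^2\}$. By (A.1) and $p\le N^2$, the sum has expectation at most $CN/p$. □

**Lemma A.2** *Fix $K_1>0$. Let $d$ be sufficiently large, $|\lambda-1|\le K_1/\sqrt d$, $a=\lambda/(1+\lambda)$ and $M=\lceil2^{d/2}\rceil$. Let $\theta_1,\dots,\theta_M\sim\mathcal N_d(0,\lambda I_d)$, $\xi\sim\mathcal N_d(0,I_d)$ and a uniform index $J$ be independent. Put $z=\theta_J+\xi$ and*

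$$w_j=\Pr(J=j\mid z,\theta_1,\dots,\theta_M),\qquad v_j=\theta_j-az,\qquad S_j=\{l:\langle v_l,v_j\rangle\le\|v_j\|^2/4\}.$$

*Let $s=\max_j1\{\|v_j\|^2\ge d/4\}\,w_j\sum_{l\in S_j}w_l$. Then, with constants depending only on $K_1$,*

$$\Pr(s\ge cu)\ge\frac c{u\sqrt d}\qquad\text{whenever }\ \frac C{\sqrt d}\le u\le1.$$

**Proof.** Introduce a reference law $\Pr_*$ under which $z\sim\mathcal N_d(0,(1+\lambda)I_d)$ is independent of the $\theta_j$. Put

$$L(\theta,z)=(1+\lambda)^{d/2}\exp\Big\{\frac{\|z\|^2}{2(1+\lambda)}-\frac{\|z-\theta\|^2}2\Big\},\qquad\ell_j=\frac{L(\theta_j,z)}M,\qquad\ell=\sum_j\ell_j.$$

The actual law of $(z,\theta_1,\dots,\theta_M)$ has density $\ell$ with respect to $\Pr_*$, and $w_j=\ell_j/\ell$.

Fix $z$ with $|\|z\|^2-(1+\lambda)d|\le6\sqrt d$. Such $z$ have reference probability at least $1/2$. Until the last paragraph, all probabilities are conditional on $z$. Let $\theta^*\sim\mathcal N_d(az,aI_d)$ and $U=\log\{L(\theta^*,z)/M\}$. By Bayes' formula,

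$$M\,\mathrm E_*[\ell_1f(\theta_1)]=\mathrm Ef(\theta^*)\qquad(f\ge0).\tag{A.3}$$

We can write

$$\|z-\theta^*\|^2=\{(1-a)\|z\|-\sqrt a\,\zeta\}^2+a\chi^2_{d-1},$$

where $\zeta$ is standard normal and independent of $\chi^2_{d-1}$. Also $(d/2)\log(1+\lambda)-\log M=O(\sqrt d)$. It follows that

$$U=\frac a2(d-\chi^2_{d-1})+H(\zeta),\qquad\text{where }|H(\zeta)|\le C\sqrt d\ \text{ for }|\zeta|\le1.$$

By Stirling's formula, the density of $\chi^2_{d-1}$ is everywhere at most $C/\sqrt d$. Within any fixed multiple of $\sqrt d$ from $d$, it is at least $c/\sqrt d$. Thus the density $f_U$ of $U$ satisfies

$$f_U\le C/\sqrt d\ \text{ on }\mathbb R,\qquad f_U\ge c/\sqrt d\ \text{ on }[-\sqrt d,\sqrt d].\tag{A.4}$$

Since $a\to1/2$, we also have $\Pr(\|\theta^*-az\|^2<d/4)\le\exp(-cd)$. By (A.3) and (A.4), for $d^{-1/2}\le u\le1$,

$$\Pr\nolimits_*(u\le\ell_1\le2u,\ \|v_1\|^2\ge d/4)\ge\frac{c/\sqrt d-\exp(-cd)}{2Mu}\ge\frac c{Mu\sqrt d}.\tag{A.5}$$

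Now fix $\theta_1$ in this event. The other $\theta_l$ remain independent under $\Pr_*$. We need three facts about them.

First, the expected number of $l\ne1$ with $\ell_l\ge u$ is at most

$$\mathrm E[\exp(-U)1\{U\ge\log u\}]\le C/(u\sqrt d).$$

This is at most $1/4$ if the constant in the lower limit for $u$ is large enough.

Second, $\mathrm E_*\sum_{l\ne1}\ell_l\le1$. Hence this sum exceeds $4$ with probability at most $1/4$.

Third, put

$$Y_1=\sum_{l\ne1}\ell_l\,1\{l\in S_1,\ \ell_l\le d^{-1/2}\}.$$

The variable $\langle\theta^*-az,v_1\rangle$ is $\mathcal N(0,a\|v_1\|^2)$, so it exceeds $\|v_1\|^2/4$ with probability at most $\exp(-d/128)$. By (A.3) and (A.4),

$$\mathrm E_*Y_1\ge(1-M^{-1})\big\{\Pr(U\le-\tfrac12\log d)-\exp(-d/128)\big\}\ge2c_0$$

for a constant $c_0>0$. The summands are independent and at most $d^{-1/2}$, and $\mathrm E_*Y_1\le1$. Hence $\operatorname{Var}_*Y_1\le d^{-1/2}$, and $\Pr_*(Y_1<c_0)\le1/4$ for large $d$.

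Let $\mathcal A_j$ be the event

$$u\le\ell_j\le2u,\qquad\|v_j\|^2\ge d/4,\qquad\max_{l\ne j}\ell_l<u,\qquad\sum_{l\ne j}\ell_l\le4,\qquad\sum_{l\in S_j}\ell_l\ge c_0.$$

By (A.5), the three facts above and symmetry, $\Pr_*(\mathcal A_j)\ge c/(Mu\sqrt d)$ for every $j$. These events are disjoint. On each of them, $c_0\le\ell\le6$ and $s\ge c_0u/36$. Summing over $j$, integrating over the admissible $z$, and changing back to the actual law, we obtain

$$\Pr(s\ge c_0u/36)\ge c_0\Pr\nolimits_*\Big(\bigcup_j\mathcal A_j\Big)\ge\frac c{u\sqrt d}.\qquad\square$$
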